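\documentclass[aps,pre,onecolumn,amssymb,amsmath,nobibnotes]{revtex4-1}
\usepackage{bm,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\PL}{\Psi^{\mathrm{L}}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}
\title{Exponential error of the Legendre transform for diluted Wishart random matrices of large mean degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The rate function $\Psi_x(k)$ for the fraction of eigenvalues of a diluted Wishart matrix below a threshold $x$ has been computed as the Legendre transform $\PL_x(k)$ of a cumulant generating function. We determine how wrong this step can be when the generating function is known exactly. We assume aspect ratio $\alpha>1$, bounded weights and a large fixed mean degree $d$, and we allow any subsequential rate function. The largest value of $\Psi_x(k)/\PL_x(k)$ lies between $e^{cd}$ and $e^{Cd}$, where $x$ runs over a bounded range containing the upper Marchenko--Pastur edge, atoms of the limiting spectrum excluded. The lower bound comes from a two-sided estimate. We prove that the limiting spectrum has an effective square-root edge $x_d$ that is sharp down to a scale $e^{-\gamma d}$. For $0\le\varepsilon\le1$ and $e^{-\gamma d}\le t\le1$, the rate for finding a fraction $t$ of the eigenvalues above $x_d+\varepsilon$ is, up to constant factors, $d[\min(t,\varepsilon^2)+t^{4/3}]$, whereas the Legendre transform gives $d[t\sqrt{\varepsilon}+t^{4/3}]$.
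\end{abstract}
\maketitle

\section{Introduction}

A common way to summarize a large dataset is to keep the eigenvalues of its covariance matrix that exceed a threshold. The threshold is usually placed a little above the band that noise alone would fill. To judge whether the observed number of such eigenvalues is significant, one needs the probability that a null model produces as many.

For Gaussian data this probability follows from the Coulomb gas method \cite{MV}. For sparse data no joint density of the eigenvalues is available. P\'erez Castillo and Metz \cite{PCM}, extending \cite{MPC16}, used replicas to compute the cumulant generating function of the number of eigenvalues below $x$ in the diluted Wishart ensemble. They then obtained the rate function by a Legendre transform, and proposed this as a way to reach the deviations that diagonalization cannot sample. The approach is reviewed in \cite{Review} and has been extended to the whole spectral distribution function \cite{GGPC}.

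A Legendre transform returns only the convex envelope of a rate function, and convexity can fail in related problems. Metz and P\'erez Castillo found a first-order transition in the degree statistics of random graphs \cite{MPC19}. Closest to our work, Venturelli, Le Doussal, Schehr and Vivo \cite{VLSV} found a non-convex rate function for the largest eigenvalue of Wigner matrices with a fixed fraction of nonzero entries. It arises from a competition between a collective and a localized mechanism; see \cite{CDG,AB} for rigorous large deviation principles for the largest eigenvalue. For the empirical spectral measure of sparse symmetric matrices, large deviation principles are known at bounded degree \cite{BC,BGM} and at growing degree \cite{Augeri}, with rate functions in variational form. We know of no earlier estimate of how far the rate function of an eigenvalue count can be from its convex envelope.

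Here we prove that, for bounded weights, aspect ratio $\alpha>1$ and large mean degree $d$, the two can differ by a factor exponential in $d$. For bounded thresholds that are not atoms of the limiting spectrum, we also prove that the factor is at most exponential. The factor multiplies the exponent of the probability, and no better calculation of the generating function can remove it. It occurs just above the noise band, where we find both functions up to constant factors.

The proof requires the edge of the band to be located with exponential precision. At fixed degree one should not expect a true edge: for Poisson trees the mean spectral density is positive almost everywhere on the real line \cite{BCS}. Corrected square-root edges are known for sparse Wigner matrices whose degree grows as a power of the size \cite{LS,HLY}, and the first correction in $1/d$ is known at fixed degree \cite{EM}. We construct, at fixed $d$, an effective edge at which the integrated square-root law holds down to distances exponentially small in $d$.

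Section \ref{sec:model} fixes the model, section \ref{sec:results} states the results, and section \ref{sec:concl} discusses their scope. The proofs occupy four appendices. Appendix \ref{A} develops inequalities for the cavity equations and appendix \ref{B} constructs the edge. Appendices \ref{C} and \ref{D} bound the rate function from below and from above.

\section{Random matrix model and general setting}\label{sec:model}

Fix $\alpha>1$ and a law $P_\xi$ under which $0<|\xi|\le b$ and $\E\xi^2=1$. This includes the unit weights used in the numerical part of \cite{PCM}. Let $\bxi$ be an $N\times P$ matrix, $P=\lfloor\alpha N\rfloor$, with independent entries of law $(d/N)P_\xi+(1-d/N)\delta_0$, and put
\begin{equation}
\bM=\frac1d\,\bxi\bxi^T .
\end{equation}
For $x>0$, let $\cI_N(x)$ be the number of eigenvalues of $\bM$ that are at most $x$, and let $\cJ_N(x)=N-\cI_N(x)$.

The limit $N\to\infty$ is always taken at fixed $d$, and ``whp'' means with probability tending to one in this limit. The weighted bipartite graph of $\bxi$ converges locally in probability to a tree in which row vertices have Poisson$(\alpha d)$ children and column vertices have Poisson$(d)$ children. As is standard \cite{BL}, the empirical eigenvalue distribution of $\bM$ then converges weakly in probability to a deterministic law $\rho_d$. We write
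\begin{equation}
n_d(x)=\rho_d\big((x,\infty)\big).
\end{equation}
For $d\to\infty$ one recovers the Marchenko--Pastur law, with upper edge $(1+\sqrt\alpha)^2$.

Since $[0,1]$ is compact, every sequence of sizes has a subsequence along which $\cI_N(x)/N$ obeys a large deviation principle at speed $N$ \cite[Sec.~4.1]{DZ}. We denote by $\Psi_x$ the rate function along any such subsequence. Our statements hold for every choice, so they do not depend on the existence of the full limit. By Varadhan's lemma, along the same subsequence,
\begin{equation}
\cF_x(y)=-\lim\frac1N\ln\E\, e^{-y\cI_N(x)}=\min_{k}\,[ky+\Psi_x(k)] .
\end{equation}
The prescription of \cite{PCM}, applied to this exact generating function, yields
\begin{equation}
\PL_x(k)=\sup_{y\in\mathbb R}\,[\cF_x(y)-ky],
\end{equation}
which is the convex envelope of $\Psi_x$.

The positive constants $c$, $C$, $\gamma$ and $d_0$ depend only on $\alpha$ and $P_\xi$, and on the cutoff $X$ where one appears. The values of $c$ and $C$ may change from line to line. We write $A\simeq B$ when $cB\le A\le CB$. We assume throughout that $d\ge d_0$, with $d_0$ sufficiently large.

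\section{Results}\label{sec:results}

Our main result gives the order of the worst error of the Legendre transform.

\begin{theorem}\label{T1}
Fix $X>(1+\sqrt\alpha)^2$ and let $d\ge d_0$.

(a) There are $k\in(0,1)$ and a nondegenerate interval of thresholds $x\le X$ for which
\[
\Psi_x(k)\ge e^{cd}\,\PL_x(k)>0 .
\]

(b) For every $x\in(0,X]$ that is not an atom of $\rho_d$, and every $k\in[0,1]$,
\[
\Psi_x(k)\le e^{Cd}\,\PL_x(k).
\]
\end{theorem}

The thresholds in part (a) lie just above the following effective edge.

\begin{theorem}\label{T2}
There is $\gamma>0$ such that the following holds for $d\ge d_0$, with $\theta=e^{-\gamma d}$. There is a point $x_d=(1+\sqrt\alpha)^2+O(d^{-1/2})$ such that
\[
n_d(x_d)\le C\theta^4,\qquad\quad n_d(x_d-s)\simeq s^{3/2}\quad\text{for }\theta\le s\le1 .
\]
\end{theorem}

Above this edge we determine the order of both functions.

\begin{theorem}\label{T3}
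With the same $\theta$ and $x_d$, let $d\ge d_0$ and $x=x_d+\varepsilon$. Uniformly for $0\le\varepsilon\le1$ and $\theta\le t\le1$,
\begin{align}
\Psi_x(1-t)&\simeq d\,\big[\min(t,\varepsilon^2)+t^{4/3}\big],\label{true}\\
\PL_x(1-t)&\simeq d\,\big[t\sqrt\varepsilon+t^{4/3}\big].\label{leg}
\end{align}
\end{theorem}

Equation (\ref{true}) reflects two ways of producing $tN$ eigenvalues above $x$. One can give an unusually large degree to $tN$ rows, at a cost of order $dt$. One can also raise the density of the whole matrix until the band crosses $x$. This needs a relative increase of order $\varepsilon+t^{2/3}$, and costs of order $d(\varepsilon+t^{2/3})^2$. The lower bound in (\ref{true}) says that no other mechanism beats the better of these two by more than a constant factor.

The true rate therefore stays of order $d\varepsilon^2$ throughout $\varepsilon^2\le t\le\varepsilon^{3/2}$, and the convex envelope passes under this plateau. For $\sqrt\theta\le\varepsilon\le1$, theorem \ref{T3} gives
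\begin{equation}\label{ratio}
\sup_{\theta\le t\le1}\frac{\Psi_x(1-t)}{\PL_x(1-t)}\simeq\varepsilon^{-1/2},
\end{equation}
and this order is reached at $t=\varepsilon^2$. In particular, arbitrarily large errors occur at fractions $t$ that do not shrink with $d$. Taking $t=\theta$ and $\sqrt\theta\le\varepsilon\le2\sqrt\theta$ gives a ratio of at least $c\,e^{\gamma d/4}$, which proves theorem \ref{T1}(a).

The same estimates locate a singularity of the generating function. Fix a small constant $c'$, and let $\sqrt\theta\le\varepsilon\le c$ with $c$ small in terms of $c'$. By theorem \ref{T3}, $\PL_x(1-t)<\Psi_x(1-t)$ on $\theta\le t\le c'\varepsilon^{3/2}$. The envelope is thus affine in $t$ on that interval, and (\ref{leg}) at the two endpoints shows that its slope is $y_c\simeq d\sqrt\varepsilon$. Hence the derivative of $\cF_x$ jumps at $y_c$. For $\varepsilon=\sqrt\theta$ this kink is exponentially close to $y=0$, the point at which the cumulants are computed.

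\section{Conclusion}\label{sec:concl}

For bounded weights, $\alpha>1$ and large $d$, the Legendre transform of the exact generating function determines the rate function only within a factor $e^{\Theta(d)}$, in the sense of theorem \ref{T1}. It overestimates the probability that noise creates eigenvalues slightly above the band. Any improvement of the theory of \cite{PCM} in this region must use more information than $\cF_x$, for instance the subdominant saddle points, as is done for the largest eigenvalue in \cite{VLSV}.

Our results neither confirm nor contradict the replica formula for $\cF_x$ itself. They do not cover the values $d=1,2$ simulated in \cite{PCM}, or unbounded weights. We have not determined the best constant in the exponent of theorem \ref{T1}.

\appendix

\section{Inequalities for the cavity equations}\label{A}

Let $V$ be the set of the $N$ rows and $P$ columns, and put
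\[
H=\frac1{\sqrt d}\begin{pmatrix}0&\bxi\\ \bxi^T&0\end{pmatrix}.
\]
For $z>0$, $\cJ_N(z^2)$ is the number of eigenvalues of $H$ above $z$. We set $z_0=1+\sqrt\alpha$, and $\|f\|_p^p=N^{-1}\sum_{u\in V}|f_u|^p$ for vectors on $V$.

A \emph{network} is a symmetric matrix $a$ on $V$ with entries in $[0,b^2/d]$, nonzero only between rows and columns. The network of $\bxi$ is $a_{uw}=H_{uw}^2$. To \emph{delete} a set $D$ of vertices is to set the corresponding rows and columns to zero. By interlacing, this lowers the number of eigenvalues of $H$ above $z>0$ by an amount between $0$ and $|D|$.

Each component of a network has a universal covering tree. Let $\tilde H$ be the operator on these trees with entries $\sqrt{a_{uw}}$; signs play no role on a tree. Choose a lift $\tilde u$ of each $u\in V$, and let $\nu_a$ be $N^{-1}$ times the sum of the spectral measures of $\tilde H$ at the vertices $\tilde u$.

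\begin{lemma}\label{Lcover}
Fix $d$, a degree bound $\Delta'$, a continuous function $F$ and $\eta'>0$. Outside an event whose probability decays faster than any exponential in $N$, every matrix $H'$ obtained from $H$ by deleting vertices, and with degrees at most $\Delta'$, satisfies
\[
\sum_u\big|F(H')_{uu}-F(\tilde H')_{\tilde u\tilde u}\big|\le\eta'N .
\]
\end{lemma}

\begin{proof}
Both operators have norm at most $\Delta'b/\sqrt d$, so we may assume that $F$ is a polynomial, of degree $r$ say. The terms are bounded, and the term of $u$ vanishes unless the ball of radius $r$ around $u$ contains a cycle of length at most $2r+1$. Since degrees are bounded, a violation produces $m$ vertex-disjoint such cycles in the graph of $\bxi$, with $m$ proportional to $N$. The expected number of such families is at most $\Lambda^m/m!$, where $\Lambda=O(1)$ bounds the expected number of these short cycles.
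\end{proof}

Consequently, for fixed $z,\eta'>0$ and outside such an event, every network $a'$ of degree at most $\Delta'$ obtained by deleting a set $D$ satisfies
\begin{equation}\label{transfer}
\nu_{a'}\big((z+\eta',\infty)\big)-\eta'\le\frac{\cJ_N(z^2)}N\le\nu_{a'}\big((z-\eta',\infty)\big)+\frac{|D|}N+\eta'.
\end{equation}

Put $L=3\alpha b^2+1$ and $\eta=2^{-14}/L$. We call a network \emph{expanding} if there is a matrix $B$ with
\begin{equation}\label{expand}
a_{uw}\le \frac{b^2}N+B_{uw}\ \text{ for all }u,w,\qquad\|B\|_{2\to2}\le\eta,\qquad\|B\|_{\infty\to\infty}\le L .
\end{equation}
This property survives the deletion of vertices. It implies
\begin{equation}\label{mix}
(af)_u\le b^2\|f\|_1+|(Bf)_u|\qquad\text{for }f\ge0,
\end{equation}
and hence $\|a\|_{2\to2}\le C$. By the Riesz--Thorin theorem, $\|B\|_{4\to4}\le\sqrt{\eta L}=2^{-7}$.

For a positive array $q=(q_{uv})$, indexed by \emph{all} pairs $u,v\in V$ including $u=v$, define
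\[
(\Phi_aq)_{uv}=q_{uv}+\sum_{w\ne v}\frac{a_{uw}}{q_{wu}} .
\]
The cavity equations read $\Phi_aq=z$. We call $q$ a \emph{$(z,\kappa)$-certificate} if $q\ge\kappa$ and $\Phi_aq\le z$ entrywise. Bounding the spectral radius of a tree by positive supersolutions is a classical device; see \cite{GVK} for a related variational formula. The next lemma shows that, on an expanding network, an approximate certificate can be repaired at a small price.

\begin{lemma}\label{Lrepair}
Let $a$ be expanding, let $\frac18\le\kappa\le\frac12$, let $q\ge\kappa$ be an array and let $f\ge0$ be a vector. There are a set $D$, a vector $\varphi\ge0$ and an array $q'\ge\kappa/2$ such that
\begin{gather*}
|D|\le C\|f\|_2^2N,\qquad\|\varphi\|_2\le2\|f\|_2,\qquad 1/q'_{uv}\le1/q_{uv}+256\,\varphi_u,\\
q'_{uv}=\kappa/2\ \text{ for }u\in D,\qquad(\Phi_aq')_{uv}\le(\Phi_aq)_{uv}-f_u+C\|f\|_2\ \text{ for }u\notin D.
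\end{gather*}
In particular, if $z\ge1$ and $(\Phi_aq)_{uv}\le z+f_u$ for all $u,v$, then $q'$ is a $(z+C\|f\|_2,\kappa/2)$-certificate for the network with $D$ deleted.
\end{lemma}

\begin{proof}
The map $\varphi\mapsto f+256|B\varphi|$ has Lipschitz constant at most $\frac12$ for $\|\cdot\|_2$. Its fixed point satisfies $\varphi\ge0$ and $\|\varphi\|_2\le2\|f\|_2$. Let $D=\{u:\varphi_u>\kappa/2\}$, which has the stated size. Set $q'_{uv}=\kappa/2$ for $u\in D$ and $q'_{uv}=q_{uv}-\varphi_u$ otherwise. In both cases $1/q'_{uv}-1/q_{uv}\le4\varphi_u/\kappa^2\le256\varphi_u$. For $u\notin D$, (\ref{mix}) gives
\[
(\Phi_aq'-\Phi_aq)_{uv}\le-\varphi_u+256(a\varphi)_u\le-f_u+256b^2\|\varphi\|_1 .\qedhere
\]
\end{proof}

\begin{lemma}\label{Lgreen}
Let $a$ be expanding, with a $(z',\frac18)$-certificate $q$ and $1\le z'\le z_0+1$. Then $\nu_a$ is supported in $[-z',z']$. For $z'<z\le z'+1$ there is a solution $\hat q(z)\ge q$ of $\Phi_a\hat q=z$. Its derivatives $\ell_{uv}=\partial_z\hat q_{uv}$ and the vector $\ell_u=\ell_{uu}$ satisfy $1\le\ell_{uv}\le\ell_u$ and
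\begin{equation}\label{chi}
\|\ell\|_4\simeq\|\ell\|_1\simeq\chi(z):=\int\frac{d\nu_a(\lambda)}{(z-\lambda)^2}.
\end{equation}
Moreover,
\begin{equation}\label{upmass}
\nu_a\big([z'-s,z']\big)\le Cs^{3/2}\qquad\text{for all }s>0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $z\ge z'$. Restrict $z-\tilde H$ to a finite rooted subtree and eliminate the vertices, starting from the leaves. By induction, the pivot at a lift of $u$ whose parent lifts $v$ is at least $q_{uv}$, with $v=u$ at the root. All pivots are positive, so $\tilde H\le z'$. Trees are bipartite, so $\|\tilde H\|\le z'$.

For $z>z'$, let $1/\hat q_{uv}$ be the diagonal entry of the resolvent at $\tilde u$ after removing the branch through $v$, if there is one. Exhausting the tree by finite subtrees gives $\hat q\ge q$. The Schur complement formula gives $\Phi_a\hat q=z$, so that $\frac18\le\hat q\le z$. Differentiating,
\begin{equation}\label{ell}
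\ell_{uv}=1+\sum_{w\ne v}y_{uw},\qquad y_{uw}=\frac{a_{uw}\ell_{wu}}{\hat q_{wu}^2}\ge0 .
\end{equation}
Thus $1\le\ell_{uv}\le\ell_u\le1+64(a\ell)_u$. By (\ref{mix}), $\|\ell\|_4\le C\|\ell\|_1+\frac12\|\ell\|_4$. Since $\chi=N^{-1}\sum_u\ell_u/\hat q_{uu}^2$, this proves (\ref{chi}).

The resolvent $G=(z-\tilde H)^{-1}$ has nonnegative entries, and $G_{ij}=G_{io}G_{oj}/G_{oo}$ whenever $o$ lies on the path from $i$ to $j$. The quantity $N\int(z-\lambda)^{-3}d\nu_a$ is the sum of $G_{ij}G_{jk}G_{ki}$ over triples of vertices of the cover, modulo deck transformations. Keep only the triples that lie in three different branches at some vertex $o$. This vertex is unique, and the term equals $G_{oi}^2G_{oj}^2G_{ok}^2/G_{oo}^3$. Deck transformations act freely on vertices, so we may take $o$ to be one of the lifts $\tilde u$. The sum of $G_{oi}^2$ over the branch through $w$ is $G_{oo}^2y_{uw}$, and $G_{oo}\ge1/z$. Therefore
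\[
\int\frac{d\nu_a(\lambda)}{(z-\lambda)^3}\ge\frac1{z^3N}\sum_u\ \sum_{w,w',w''\text{ distinct}}y_{uw}y_{uw'}y_{uw''}
\ge\frac1{z^3N}\sum_u\Big[(\ell_u-1)^3-3\ell_u\sum_wy_{uw}^2\Big].
\]
We have $\sum_wy_{uw}^2\le(C/d)(a\ell^2)_u$, so the subtracted terms total at most $(C/d)\|\ell\|_2\|\ell\|_4^2\le C\chi^3/d$. For large $d$ the right side is thus at least $c\chi^3-C$. At $z=z'+s$ the left side is at most $\chi/s$. Hence $\chi(z'+s)\le Cs^{-1/2}$ for $s\le1$. Finally, $\nu_a([z'-s,z'])\le4s^2\chi(z'+s)$. For $s>1$, (\ref{upmass}) is trivial.
\end{proof}

\section{Construction of the effective edge}\label{B}

We define the edge as the point at which a truncated cavity iteration runs away. For $z\ge1$ and the network $a$ of $\bxi$, let
\begin{equation}\label{iter}
q^{(0)}_{uv}=z,\qquad q^{(n+1)}_{uv}=\max\Big\{\frac12,\ z-\sum_{w\ne v}\frac{a_{uw}}{q^{(n)}_{wu}}\Big\},\qquad S^{(n)}_u=\sum_w\frac{a_{uw}}{q^{(n)}_{wu}} .
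\end{equation}
The arrays decrease with $n$ and increase with $z$. By local convergence, the averages of $1/q^{(n)}_{uu}$ over rows and over columns converge in probability to numbers $m_n(z)$ and $m'_n(z)$. Put $m(z)=\lim_nm_n(z)$, which is nonincreasing in $z$.

At the root of the limiting tree, $S^{(n)}$ is a compound Poisson sum with terms in $[0,2b^2/d]$ and variance at most $C/d$. Its mean is $\alpha m_n'$ for a row and $m_n$ for a column. The function $g(s)=1/\max(\frac12,s)$ is Lipschitz, so, uniformly in $n$,
\begin{equation}\label{mf}
m'_{n+1}=g(z-m_n)+O(d^{-1/2}),\qquad m_{n+2}=T_z(m_n)+O(d^{-1/2}),
\end{equation}
where $T_z(m)=g\big(z-\alpha g(z-m)\big)$.

For $z=z_0$ and $m=1+s\in[0,1.2]$, the two arguments of $g$ in $T_z(m)$ are
\[
\sqrt\alpha-s\ge0.8\qquad\text{and}\qquad1-s-\frac{s^2}{\sqrt\alpha-s}\ge0.75 .
\]
It follows that $T_{z_0}(1)=1$ and $T_{z_0}(m)\ge1/(1-s)\ge m+(m-1)^2/2$. Choose a small $c_1>0$ such that, for $|z-z_0|\le c_1$ and $m\in[0,1.2]$, both arguments exceed $0.7$, and such that $T_z(m)\ge m+0.004$ when $m\in[1.1,1.2]$. In this region $T_z$ increases with $m$ and $\partial_zT_z\le-c$. For large $d$, (\ref{mf}) now gives three facts:
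\begin{enumerate}
\item $m(z)\notin[1.1,1.2]$ whenever $|z-z_0|\le c_1$;
\item $m(z_0-Cd^{-1/2})>1.2$, since $m=T_z(m)+O(d^{-1/2})$ has no solution in $[0,1.2]$ there;
\item $m(z_0+Cd^{-1/2})\le1$, by induction over even $n$.
\end{enumerate}
Hence
\begin{equation}\label{zstar}
z_*=\inf\{z\ge1:m(z)\le1.2\}=z_0+O(d^{-1/2}),
\end{equation}
and $m(z)<1.1$ for $z_*<z\le z_0+c_1$.

We use the following result of Le, Levina and Vershynin \cite[Theorem 2.1]{LLV}. Consider a graph on $n$ vertices with independent edges of probabilities at most $\bar d/n$, the maximum being attained, and with adjacency matrix $A$. With probability at least $1-1/n$, deleting any set of at most $10n/\bar d$ vertices leaves an adjacency matrix $A'$ with $\|A'-\E A\|_{2\to2}\le C(\sqrt{\bar d}+\sqrt{d'})$, where $d'$ is the largest remaining degree.

\begin{lemma}\label{Ltyp}
There are constants $\gamma$ and $C_1$ with the following property. Put $\theta=e^{-\gamma d}$, $\tau=\theta^2$, $z_d=z_*+C_1\tau$ and $\Delta=2\alpha d$. Whp there is a set $D$, containing all vertices of degree above $\Delta$, such that:

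(i) $|D|\le C\tau^2N$ and $\sum_{w\in D}\deg w\le Cd\tau^2N$;

(ii) the network $a^\circ$ obtained by deleting $D$ satisfies (\ref{expand}) with $\eta/2$ and $L-1$ in place of $\eta$ and $L$;

(iii) $a^\circ$ has a $(z_d,\frac14)$-certificate $q^\circ$ for which the row average of $1/q^\circ_{uu}$ is at most $1.15$.
\end{lemma}

\begin{proof}
By (\ref{iter}) and monotonicity in $n$, we have $(\Phi_aq^{(n+1)})_{uv}\le z+f_u$, where
\[
f_u=\big(S_u^{(n)}+\tfrac12-z\big)_++\big(S_u^{(n+1)}-S_u^{(n)}\big).
\]
For $z_*<z\le z_0+c_1$, the choice of $c_1$ and (\ref{mf}) show that the mean of $S^{(n)}$ on the tree is at most $z-0.6$, for both types of root. By Bernstein's inequality, the first term of $f$ has second moment at most $e^{-cd}$, uniformly in $n$ and $z$. Also $N^{-1}\sum_u\deg u\,\mathbf 1(\deg u>\Delta)\le e^{-cd}$ whp. Choose $\gamma$ so that $\tau^2\ge e^{-cd/2}$ for these constants $c$, and take $z=z_*+\tau$.

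The second term of $f$ tends to zero in $L^2$ on the tree as $n\to\infty$, by dominated convergence. Fix $n$ large. Since $f_u$ is a local function bounded by a multiple of $\deg u$, local convergence gives $\|f\|_2\le\tau$ whp.

Delete the vertices of degree above $\Delta$. This can only decrease $\Phi_a$. By the quoted theorem, $B=(b^2/d)(A'-\E A)$ has $\|B\|_{2\to2}\le Cd^{-1/2}\le\eta/2$ whp. Its absolute row sums are at most $3\alpha b^2$, so (ii) holds. Now apply lemma \ref{Lrepair} to this network, $q^{(n+1)}$ and $f$. It deletes at most $C\tau^2N$ further vertices, each of degree at most $\Delta$, and gives the certificate. The row average of $1/q^\circ_{uu}$ is at most $1.1+o(1)+C\tau$.
\end{proof}

From now on $x_d=z_d^2$. The next lemma shows that $a^\circ$ has spectrum close to $z_d$. The idea is that a small $\chi$ would let us continue the certificate below $z_*$.

\begin{lemma}\label{Lchi}
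For each $s\in[\tau,1]$, whp the network $a^\circ$ satisfies $\chi(z_d+s)\ge cs^{-1/2}$.
\end{lemma}

\begin{proof}
Let $z=z_d+s$, and let $\hat q\ge q^\circ\ge\frac14$ and $\ell$ be given by lemma \ref{Lgreen} for $a^\circ$. Suppose that $\chi_0\ge1$ is a number such that $\|\ell\|_4\le\chi_0$ with probability bounded away from zero along a subsequence. By (\ref{chi}), and since $\|\ell\|_4\ge1$ always, it suffices to prove $\chi_0\ge cs^{-1/2}$. We work on that event.

Let $\delta=c_2/\chi_0^2$, with $c_2$ a small constant, and put $p_{uv}=\max\{\hat q_{uv}-\delta\ell_{uv},\frac18\}$. Considering the cases $\delta\ell_{uv}\le\frac18$ and $\delta\ell_{uv}>\frac18$ separately, we find
\begin{equation}\label{taylor}
p_{uv}\le\hat q_{uv}-\delta\ell_{uv}+8\delta^2\ell_u^2,\qquad
\frac1{p_{uv}}\le\frac1{\hat q_{uv}}+\frac{\delta\ell_{uv}}{\hat q_{uv}^2}+512\,\delta^2\ell_u^2 .
\end{equation}
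By (\ref{ell}), the terms linear in $\delta$ in $\Phi_{a^\circ}p$ add up to $-\delta$. Hence $(\Phi_{a^\circ}p)_{uv}\le z-\delta+f_u$, where $f=C\delta^2(\ell^2+a^\circ\ell^2)$ and $\|f\|_2\le C\delta^2\chi_0^2$.

To restore the deleted vertices, put $e_u=\sum_{w\in D}a_{uw}$ for $u\notin D$, and $e_u=0$ on $D$. We have $e\le C$ and $\|e\|_1\le C\tau^2$ by lemma \ref{Ltyp}(i), so $\|e\|_2\le C\tau$. Apply lemma \ref{Lrepair} to $a^\circ$, $p$ and $f+2e$, obtaining $D'$, $\varphi$ and $p'$. Set $r_{uv}=\frac12$ for $u\in D$ and $r_{uv}=p'_{uv}$ otherwise. Then $r_{uv}\le\frac12$ for $u\in D\cup D'$. For all other $u$, the full network $a$ satisfies
\[
(\Phi_ar)_{uv}\le(\Phi_{a^\circ}p')_{uv}+2e_u\le z':=z-\delta+C(\delta^2\chi_0^2+\tau).
\]
The number $z'\ge1$ is deterministic. Induction in (\ref{iter}) gives $q^{(n)}(z')\ge r$ for every $n$.

By (\ref{taylor}) and lemmas \ref{Lrepair} and \ref{Ltyp}, the row average of $1/r_{uu}$ is at most $1.15+C(\delta\chi_0+\delta^2\chi_0^2+\tau)$. This is below $1.2$ if $c_2$ is small. The row average of $1/q_{uu}^{(n)}(z')$ converges in probability to $m_n(z')$, so $m_n(z')\le1.2$ for all $n$. Thus $z'\ge z_*$ by (\ref{zstar}). For small $c_2$ we also have $C\delta^2\chi_0^2\le\delta/2$. Therefore $\delta/2\le s+C\tau\le Cs$, which is the required bound.
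\end{proof}

\begin{proof}[Proof of theorem \ref{T2}]
Let $\nu=\nu_{a^\circ}$. Summing (\ref{upmass}) over dyadic scales gives, for $K\ge1$,
\[
\chi(z_d+s)\le s^{-2}\,\nu\big([z_d-Ks,z_d]\big)+C(Ks)^{-1/2}.
\]
Take $K$ to be a large constant. By lemma \ref{Lchi}, for each $s\in[\tau,1]$ we have $\nu([z_d-Ks,z_d])\ge cs^{3/2}$ whp. Together with (\ref{upmass}), this shows that for each $s\in[K\tau,1]$, whp $\nu([z_d-s,\infty))\simeq s^{3/2}$. The upper bound holds for all $s>0$. Insert these bounds in (\ref{transfer}), let $N\to\infty$ and then $\eta'\to0$. Both claims follow, because $|D|/N\le C\theta^4$, $K\tau$ is much smaller than $\theta$, and $z_d-\sqrt{x_d-s}\simeq s$. The position of $x_d$ is given by (\ref{zstar}).
\end{proof}

\section{Lower bound on the rate function}\label{C}

We use Talagrand's convex distance inequality \cite[Theorem 4.1.1]{Tal} in the following form. Let $\bxi$ have independent coordinates, and let $\mathcal G$ be an event of probability at least $\frac12$. With probability at least $1-2e^{-R/4}$, there is a finitely supported probability measure $\Pb'$ on points $\bxi'\in\mathcal G$, depending on $\bxi$, such that $\sum_{i,\mu}\Pb'(\xi'_{i\mu}\ne\xi_{i\mu})^2\le R$.

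The plan is to average the certificates of these typical matrices $\bxi'$, and then to repair the average.

\begin{lemma}\label{Ltail}
Let $\tau\le\sigma\le c$ and $0\le\varepsilon\le1$. For large $N$, with probability at least $1-3e^{-\sigma^2dN/4}$,
\begin{equation}\label{tail}
\cJ_N(x_d+\varepsilon)/N\le C_2\sigma^2+C_2(C_2\sigma-\varepsilon)_+^{3/2},
\end{equation}
where $C_2$ depends only on $\alpha$ and $P_\xi$.
\end{lemma}

\begin{proof}
Take $R=\sigma^2dN$ and let $\mathcal G$ be the event of lemma \ref{Ltyp}. Fix $\bxi$ for which $\Pb'$ exists, and let $a$ be its network. The objects $D$, $a^\circ$, $B$ and $q^\circ$ now belong to $\bxi'$ and are random under $\Pb'$. Let $\pi_{uw}$ be the probability that $\bxi'$ and $\bxi$ differ at the pair $\{u,w\}$, and let $\zeta_u=\Pb'(u\in D)$. Then
\[
\sum_{\{u,w\}}\pi_{uw}^2\le\sigma^2dN,\qquad\sum_u\zeta_u^2\le\sum_u\zeta_u\le C\sigma^2N .
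\]
Call an edge $\{u,w\}$ of $\bxi$ \emph{retained} if $\bxi'$ agrees with $\bxi$ on it and $u,w\notin D$. Let $I_{uw}$ be the indicator of this event, and put $\delta_{uw}=1-\E'I_{uw}\le\pi_{uw}+\zeta_u+\zeta_w$. The matrix $(a_{uw}I_{uw})$ is entrywise at most $a^\circ$.

\emph{Degrees.} Vertices outside $D$ have degree at most $\Delta$ in $\bxi'$. Summing over the neighbors of $u$ in $\bxi$ therefore gives $\sum_{w\sim u}(1-\pi_{uw}-\zeta_u)\le\Delta$. If $\deg u>2\Delta$, then either $\zeta_u\ge\frac14$, or the mean of $\pi_{uw}$ over these neighbors is at least $\frac14$. In the second case $\sum_w\pi_{uw}^2\ge\Delta/8$. So there are at most $C\sigma^2N$ such vertices, and we delete them.

\emph{Expansion.} On the remaining edges $\sum\delta_{uw}^2\le Cd\sigma^2N$. Let $\beta_u=\sum_wa_{uw}\delta_{uw}$, with the sum over these edges. By the Cauchy--Schwarz inequality, $\beta_u^2\le(C/d)\sum_w\delta_{uw}^2$, so $\|\beta\|_2\le C\sigma$. Delete the at most $C\sigma^2N$ vertices with $\beta_u>\eta/2$, and call the result $a^1$. Then
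\[
a^1_{uw}=\E'[a^1_{uw}I_{uw}]+a^1_{uw}\delta_{uw}\le\frac{b^2}N+\E'B_{uw}+a^1_{uw}\delta_{uw}.
\]
The last matrix is symmetric and nonnegative, with row sums at most $\eta/2$. By lemma \ref{Ltyp}(ii), $a^1$ is expanding.

\emph{Certificate.} Put $\bar q=\E'q^\circ\ge\frac14$. The Cauchy--Schwarz inequality gives $(1-\delta_{uw})^2\le\bar q_{wu}\,\E'[I_{uw}/q^\circ_{wu}]$, and so
\[
1/\bar q_{wu}\le\E'[I_{uw}/q^\circ_{wu}]+8\delta_{uw}.
\]
Hence $(\Phi_{a^1}\bar q)_{uv}\le\E'(\Phi_{a^\circ}q^\circ)_{uv}+8\beta_u\le z_d+8\beta_u$. By lemma \ref{Lrepair}, deleting at most $C\sigma^2N$ more vertices leaves an expanding network, of degree at most $2\Delta$, with a $(z_d+C\sigma,\frac18)$-certificate.

Since $\sqrt{x_d+\varepsilon}\ge z_d+c\varepsilon$, the claim follows from (\ref{upmass}) and from (\ref{transfer}) with $\eta'=\sigma^2$.
\end{proof}

Now let $x=x_d+\varepsilon$ and $\theta/2\le t\le1$, and choose
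\[
\sigma^2=c_3\max\{\min(t,\varepsilon^2),\,t^{4/3}\}
\]
with $c_3$ a small constant. Then $\sigma\ge\tau$ for large $d$, and $\sigma^2\le c_3t$. If the maximum is attained by its first argument, then $C_2\sigma\le\varepsilon$. Otherwise $\sigma^{3/2}=c_3^{3/4}t$. In both cases the right side of (\ref{tail}) is at most $t/2$. We conclude that
\begin{equation}\label{lower}
\Psi_x(1-t)\ge cd\,[\min(t,\varepsilon^2)+t^{4/3}]\qquad\text{for }\theta/2\le t\le1 .
\end{equation}
We also see that $\cJ_N(x)\le\theta N/4$ whp. In particular, $\Psi_x(1-t_0)=0$ for some $t_0\le\theta/4$.

\section{Upper bounds on the rate function}\label{D}

We first relate tails to point probabilities. Replacing one row of $\bxi$ changes $\cJ_N(x)$ by at most one, because both matrices $\bM$ interlace with a common principal minor. Take two independent copies of $\bxi$ and turn the first into the second one row at a time. Each of the $N+1$ matrices so obtained has the law of $\bxi$, and their counts take every intermediate integer value. Thus, for every integer $m$,
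\begin{equation}\label{point}
(N+1)\,\Pb(\cJ_N=m)\ge\Pb(\cJ_N\le m)\,\Pb(\cJ_N\ge m).
\end{equation}

We also need $\Sigma_d(x)=\int_x^\infty n_d(\lambda)\,d\lambda$. A direct computation gives $N^{-1}\E\Tr\bM^2\to\alpha^2+\alpha+\alpha\E\xi^4/d\le C$. Uniform integrability and the Cauchy--Schwarz inequality then yield
\begin{equation}\label{Sigma}
\Sigma_d(x)=\lim\frac1N\E\Tr(\bM-x)_+,\qquad\Sigma_d(x)\le C\sqrt{n_d(x)} .
\end{equation}

\subsection{Rows of large degree}

\begin{lemma}\label{Lloc}
For $0<t'<t\le1$, $x\le X$ and large $N$, we have $\Pb(\cJ_N(x)\ge t'N)\ge e^{-CdtN}$.
\end{lemma}

\begin{proof}
Fix $\beta\in(1,\alpha)$ and $\omega>0$ such that $p_0=P_\xi(\omega\le\xi^2\le\sqrt\beta\,\omega)>0$. Let $n=\lceil tN\rceil$, $Q=\lceil Kd\rceil$ and $Q'=\lceil Q/\beta\rceil$, with $K$ a large constant. Consider the event that each of the first $n$ rows has exactly $Q$ nonzero entries, all with square in $[\omega,\sqrt\beta\,\omega]$, and that no column contains more than $Q'$ of these entries. If the entries are placed one at a time, at most $nQ/Q'\le\beta N$ columns are ever full, so each entry has at least $cN$ available positions. The event therefore has probability at least
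\[
\Big[\frac{(cN)^Q}{Q!}\Big(\frac{p_0d}N\Big)^Q\Big(1-\frac dN\Big)^P\Big]^n\ge e^{-Cdn}.
\]

On this event delete the other rows, and root a covering tree at a lift of one of the first $n$ rows. For $f$ supported on its row vertices, split $\tilde Hf$ at each column vertex into the contribution of the parent and that of the children. The first part has squared norm at least $(Q-1)(\omega/d)\|f\|^2$, and the second at most $Q'\sqrt\beta\,(\omega/d)\|f\|^2$, in the $\ell^2$ norm of the tree. Since $Q'\sqrt\beta\le Q/\sqrt\beta+\sqrt\beta$, a large $K$ gives $\|\tilde Hf\|^2\ge(X+1)\|f\|^2$. So the spectral measure of $\tilde H^2$ at each of these rows is carried by $[X+1,\infty)$. By lemma \ref{Lcover}, outside an event of superexponentially small probability, the leading $n\times n$ minor of $\bM$ has at least $t'N$ eigenvalues above $X$. Interlacing completes the proof.
\end{proof}

\subsection{A uniform increase of the density}

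\begin{lemma}\label{Lcol}
There is a constant $K$ such that, if $x=x_d+\varepsilon$, $\varepsilon\ge0$, $t\ge\theta$ and $h:=K(\varepsilon+t^{2/3})\le1$, then
\[
\Pb(\cJ_N(x)\ge tN)\ge e^{-\alpha dh^2N-o(N)}.
\]
\end{lemma}

\begin{proof}
Let $\bxi'$ have density $d(1+h)/N$ and the same weight law. Put $\bM'=\bxi'\bxi'^T/d$, and let $n'$ and $\Sigma'$ be the analogues of $n_d$ and $\Sigma_d$ for $\bM'$. We apply Jensen's inequality in two directions.

First obtain $\bxi'$ from $\bxi$ by filling each zero entry independently with probability $hd/(N-d)$. The matrix $\bar{\bxi}=\E[\bxi'|\bxi]$ differs from $\bxi$ by $O(1)$ in Frobenius norm as $N\to\infty$. The matrix $\E[\bM'|\bxi]$ equals $\bar{\bxi}\bar{\bxi}^T/d$ plus a diagonal matrix of variances, whose entries are $\alpha h+O((1+\deg i)/N)$. Hence $\E[\bM'|\bxi]-\bM-\alpha h$ has expected trace norm $o(N)$. The function $\Tr(\cdot)_+$ is convex and Lipschitz in trace norm. For $K\ge8$, theorem \ref{T2} therefore gives
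\begin{equation}\label{sprinkle}
\Sigma'(x)\ge\Sigma_d(x-\alpha h)\ge\Sigma_d(x_d-h/2)\ge\frac h4\,n_d(x_d-h/4)\ge ch^{5/2}.
\end{equation}

Next obtain $\bxi$ from $\bxi'$ by keeping each entry with probability $1/(1+h)$, so that $\E[\bxi|\bxi']=\bxi'/(1+h)$. The quantity $\Tr(\bM-x_d)_+=\frac12\Tr(H^2-x_d)_+$ is convex in $\bxi$, since $\lambda\mapsto(\lambda^2-x_d)_+$ is convex. With (\ref{Sigma}) and theorem \ref{T2}, this gives
\begin{equation}\label{thin}
\Sigma'\big((1+h)^2x_d\big)\le(1+h)^2\,\Sigma_d(x_d)\le C\theta^2 .
\end{equation}

Since $h^{5/2}\ge\theta^{5/3}$, the bound (\ref{thin}) is negligible against (\ref{sprinkle}) for large $d$. The difference of their left sides is at most $Ch\,n'(x)$. So $n'(x)\ge ch^{3/2}\ge cK^{3/2}t$, which is at least $2t$ if $K$ is large. The event $\{\cJ_N(x)\ge tN\}$ thus has probability $1-o(1)$ under the law of $\bxi'$. The relative entropy of that law with respect to the law of $\bxi$ is at most $NP\,h^2d/(N-d)$. The lemma follows from the entropy inequality $\ln\Pb(A)\ge-[\mathrm{KL}(\mathbb Q\|\Pb)+\ln2]/\mathbb Q(A)$.
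\end{proof}

\begin{proof}[Proof of theorem \ref{T3}]
Recall that $\cJ_N(x)\le\theta N/4$ whp. By (\ref{point}) and the lower semicontinuity of $\Psi_x$, lemma \ref{Lloc} with $X=z_0^2+2$ gives $\Psi_x(1-t)\le Cdt$. In the same way, lemma \ref{Lcol} gives $\Psi_x(1-t)\le Cd(\varepsilon^2+t^{4/3})$ when $h\le1$. When $h>1$, this second bound follows from the first. Together with (\ref{lower}), these bounds prove (\ref{true}).

Let $\psi(t)=t\sqrt\varepsilon+t^{4/3}$, an increasing convex function with $\psi(0)=0$. We always have $t\sqrt\varepsilon\le t$. Moreover $t\sqrt\varepsilon\le\varepsilon^2$ if $t\le\varepsilon^{3/2}$, and $t\sqrt\varepsilon\le t^{4/3}$ otherwise. So (\ref{lower}) implies
\[
\Psi_x(1-t)\ge cd\,[\psi(t)-\psi(\theta/2)]\qquad\text{for all }t\in[0,1].
\]
The right side is convex, so it also bounds $\PL_x(1-t)$ from below. For $t\ge\theta$ it is at least $cd\,\psi(t)/2$.

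For the upper bound, if $t\ge\varepsilon^{3/2}$ then $\PL_x(1-t)\le\Psi_x(1-t)\le Cd\,t^{4/3}$. If $\theta\le t<\varepsilon^{3/2}$, convexity between the zero $t_0\le\theta/4$ and the point $\varepsilon^{3/2}$ gives
\[
\PL_x(1-t)\le t\,\varepsilon^{-3/2}\,\Psi_x(1-\varepsilon^{3/2})\le Cd\,t\sqrt\varepsilon .
\]
This proves (\ref{leg}).
\end{proof}

\subsection{Isolated vertices and the proof of theorem \ref{T1}(b)}

Let $x\in(0,X]$ not be an atom of $\rho_d$. Then $\cJ_N(x)/N\to t_0:=n_d(x)$ in probability. Put $k_0=1-t_0$. The bounded differences inequality, applied to the $N$ rows, gives $\Psi_x(k)\ge2(k-k_0)^2$. The right side is convex, so $\PL_x(k)\ge2(k-k_0)^2$. It remains to prove
\begin{equation}\label{goal}
\Psi_x(k)\le e^{Cd}(k-k_0)^2 .
\end{equation}

We have $\Pb(\cJ_N(x)=0)\ge\Pb(\bxi=0)\ge e^{-2\alpha dN}$. Lemma \ref{Lloc} with $t=1$, (\ref{point}) and lower semicontinuity then give $\Psi_x\le Cd$ on $[0,1]$. So it suffices to prove (\ref{goal}) for $|k-k_0|\le e^{-C'd}$, with some constant $C'$.

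Next, $t_0\ge e^{-Cd}$. Indeed, $\Tr(\bM-x)_+\ge\sum_i(M_{ii}-x)_+$. The number of entries with $\xi^2\ge1$ in a row is asymptotically Poisson, with mean at least $cd$, so it exceeds $(X+1)d$ with probability at least $e^{-Cd}$. Hence $\Sigma_d(x)\ge e^{-Cd}$, and (\ref{Sigma}) gives the claim.

Now compare the ensemble of size $N$ with the ensemble of size $N'=\lfloor rN\rfloor$, $P'=\lfloor\alpha N'\rfloor$, at the same $d$, where $|r-1|\le e^{-\alpha d}/2$. Let $n_1$, $n_2$ and $n_3$ be the numbers of nonzero rows, nonzero columns and nonzero entries. Given these numbers, the matrix with its zero rows and columns removed has the same law in both ensembles, and so does the number of eigenvalues above $x$.

In the ensemble of size $N'$, this number is whp $rt_0N+o(N)$, and
\[
(n_1,n_2,n_3)=rN\,(p_1,\alpha p_2,\alpha d)+o(N),\qquad p_1=1-e^{-\alpha d},\quad p_2=1-e^{-d}.
\]
For such a triple, the ratio of its probabilities in the two ensembles is
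\[
\frac{\binom N{n_1}\binom P{n_2}(d/N)^{n_3}(1-d/N)^{NP-n_3}}{\binom{N'}{n_1}\binom{P'}{n_2}(d/N')^{n_3}(1-d/N')^{N'P'-n_3}}=e^{N\Lambda(r)+o(N)}.
\]
Here, with $\mathcal H(p)=-p\ln p-(1-p)\ln(1-p)$,
\[
\Lambda(r)=\mathcal H(rp_1)-r\mathcal H(p_1)+\alpha\big[\mathcal H(rp_2)-r\mathcal H(p_2)\big]+\alpha d\,(r\ln r+r-1).
\]
It follows that $\Psi_x(1-rt_0)\le-\Lambda(r)$.

Clearly $\Lambda(1)=0$. Since $p\mathcal H'(p)-\mathcal H(p)=\ln(1-p)$, we also have $\Lambda'(1)=-\alpha d-\alpha d+2\alpha d=0$. In the stated range $1-rp_j\ge e^{-\alpha d}/2$ for $j=1,2$, so $|\Lambda''|\le Ce^{\alpha d}$. Writing $k=1-rt_0$, we obtain
\[
\Psi_x(k)\le Ce^{\alpha d}\,t_0^{-2}(k-k_0)^2\qquad\text{for }|k-k_0|\le t_0e^{-\alpha d}/2 .
\]
As $t_0\ge e^{-Cd}$, this proves (\ref{goal}) and theorem \ref{T1}(b). \hfill$\square$

\end{document}
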